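# A Short Proof of the Universal Regret Bound for Opponent-aware Anti-jamming Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Pu, Li and Luo proposed OMD-OME, a mirror descent algorithm with which a frequency-agile radar learns to evade a history-dependent jammer. Their main theorem bounds its universal regret by $2\sqrt{(\sigma^2+1)N|\mathcal H|\log|\mathcal A_{\rm R}|}$. This paper derives that bound, for the same learning rate, from one elementary lemma and Jensen's inequality. No second-order regret inequality or variance computation is needed, and the resulting bound does not depend on $\sigma$. The argument also accounts for the reuse of past samples, which the original proof overlooks. Like the original proof, it takes the error in the cost matrix to be independent of the past. An example shows that the theorem is false without this condition.

## I. Introduction

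A frequency-agile radar evades a main-lobe jammer by anticipating which frequencies will be jammed. When the jammer chooses them from a record of recent pulses, its rule can be learned. Liu, Pu, Li and Luo [1] do this with online mirror descent (OMD) driven by an opponent modeling estimator (OME). Their main result, Theorem 2, states that OMD-OME performs nearly as well as a radar that knows the jammer's rule. The rate was announced without proof in [2].

The only earlier proof we know is the one in [1]. It groups the rounds by history, replaces true costs by estimates through an unbiasedness lemma, applies a second-order inequality for exponential weights, and bounds the second moment of the estimates. The replacement treats the current estimate as independent of the current strategy. However, both are computed from the same past jammer actions, and the step fails (Remark 2). The number of visits to a history also depends on those actions. This raises a question: *can the bound be reached directly, with no appeal to unbiasedness or variance of the gradient estimates?*

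In this work we give such a proof, using several known ideas. Evaluating a cost after its update is the be-the-leader device of Kalai and Vempala [3]. The multiplicative stability of exponential weights underlies the mechanism of McSherry and Talwar [4]. Dwork et al. [5] showed that such stability limits the bias from reusing data, and Abernethy et al. [6] used it in regret analysis. Drawing samples in advance and splitting actions by their gaps are standard in bandit theory [7]. The closest argument we know is Lemma 5 of Cesari and Colomboni [8], which splits the gaps at a multiple of the learning rate and obtains a gap-dependent bound on cumulative softmax error. Our contributions are the following.

- **Short proof:** Each round costs at most $\eta$ plus a nonnegative excess, and the expected excesses are bounded by a telescoping sum. The proof uses no concentration inequality, stopping-time argument or result of [1].
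- **Variance-free bound:** For every learning rate $\eta$, the regret is at most $\eta N+|\mathcal H|\log|\mathcal A_{\rm R}|/\eta$. This implies the bound of [1] with its stated constant.
- **Role of the parameter estimate:** An error in the scenario parameters only rescales the step size. If one erroneous estimate is kept forever, the regret can be linear.

Section II recalls the model. Section III gives the algorithm and the theorem, and Section IV concludes. Complete proofs are in the Appendix.

**Notations:** We write $K=|\mathcal A_{\rm R}|$. The entry of a vector $\boldsymbol x$ at $a$ is $\boldsymbol x(a)$, exponentials of vectors act entrywise, and logarithms are natural.

## II. System Model

### A. Cost Matrix

A pulse has $M$ subpulses, each using a frequency from a finite set $\mathcal F$ with $|\mathcal F|\ge2$. The radar's action set is $\mathcal A_{\rm R}=\mathcal F^M$. The jammer's finite action set $\mathcal A_{\rm J}$ contains $\mathcal F^M$ and possibly special actions, such as observing without jamming. Let $\theta=(P_{\rm R},P_{\rm J},P_0)$ collect the radar, jamming and noise powers, and let $c>0$ be the SINR threshold. The cost in [1, Definition 3] is

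$$
\mathbf U[a,b\mid\theta]=1-\frac1{cM}\sum_{m=1}^M\min\Big\{\frac{P_{\rm R}}{P_0+P_{\rm J}\mathbb 1(a_m=b_m)},\,c\Big\}.
$$

Each summand takes one value if the subpulse is clear and another, no larger, if it is jammed. Hence

$$
\mathbf U[a,b\mid\theta]=\alpha(\theta)+\beta(\theta)\,\mathbf C[a,b],\qquad \beta(\theta)\in[0,1],\tag{1}
$$

where $\mathbf C[a,b]\in[0,1]$ is the fraction of jammed subpulses. We abbreviate $\beta=\beta(\theta)$.

The radar uses an estimate $\hat\theta$. As in [1, Remark 2], the entries of $\mathbf U(\hat\theta)$ are unbiased, with variance at most $\sigma^2$. Since $\beta(\hat\theta)$ is the difference between a fully jammed entry and a fully clear one, $\mathbb E[\beta(\hat\theta)]=\beta$.

**Remark 1 (Independence of the estimate).** The proofs in [1] treat the error in $\mathbf U(\hat\theta)$ as independent of the current strategy. We make this explicit: round $n$ uses an independent copy $\hat\theta_n$ of $\hat\theta$. This includes the case of known $\theta$. The pseudocode in [1] can also be read as keeping one noisy estimate for all rounds. Under that reading the claimed bound is false, and Appendix C gives a counterexample and a corrected bound.

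### B. History-dependent Jammer

Let $h_n\in\mathcal H=\mathcal A_{\rm R}^k\times\mathcal A_{\rm J}^k$ record the last $k$ action pairs before round $n$. Given the past, the players independently draw $a_n\sim\boldsymbol x_n$ and $b_n\sim\boldsymbol y_n=\pi(h_n)$, where the rule $\pi$ is fixed and unknown. The expected cost is $\phi(\boldsymbol x,\boldsymbol y)=\boldsymbol x^T\mathbf U(\theta)\boldsymbol y$.

**Definition 1 (Universal regret).** As in [1, Theorem 2], the comparator is a best response to $\boldsymbol y_n$ in every round:

$$
\text{U-Regret}_N=\mathbb E\sum_{n=1}^N\Big[\phi(\boldsymbol x_n,\boldsymbol y_n)-\min_{\boldsymbol x}\phi(\boldsymbol x,\boldsymbol y_n)\Big].
$$

## III. Regret Analysis

### A. The OMD-OME Algorithm

OMD-OME [1, Algorithm 2] keeps one strategy for each history, initially uniform. In round $n$ it plays the strategy $\boldsymbol x_n$ stored for $h_n$ and records $b_n$. It then forms the empirical distribution $\hat\pi$ of the jammer's actions over all visits to $h_n$ so far. Finally, it multiplies the stored strategy entrywise by $\exp(-\eta\,\mathbf U(\hat\theta_n)\hat\pi)$ and normalizes.

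### B. Universal Regret Bound

**Theorem 1 (Regret bound for OMD-OME).** *For every rule $\pi$ and every $\eta>0$,*

$$
\text{U-Regret}_N\le \eta N+\frac{|\mathcal H|\log K}{\eta}.\tag{2}
$$

*In particular, the learning rate $\eta=\sqrt{|\mathcal H|\log K/((\sigma^2+1)N)}$ of [1] gives*

$$
\text{U-Regret}_N\le2\sqrt{(\sigma^2+1)N|\mathcal H|\log K}.\tag{3}
$$

**Proof sketch.** Fix a history. (i) The regret at each visit is at most $\eta$ plus a nonnegative excess, which comes from actions whose gap exceeds $\eta$. Since the excess is nonnegative, we may also count visits that never happen. (ii) On average, one sample changes the logarithm of a normalized weight by at most $\eta$. The bias from reusing it is therefore covered by the $\eta$ already subtracted. (iii) The remaining sum telescopes to at most $\log K/\eta$. Appendix A gives the full proof.

Choosing $\eta=\sqrt{|\mathcal H|\log K/N}$ in (2) removes $\sigma$ from (3). The proof uses nothing about $\mathbf C$ except that its entries lie in $[0,1]$. Thus (2) also holds for every known cost matrix with entries in $[0,1]$.

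**Remark 2 (Sample reuse).** Estimated costs cannot simply be substituted for true ones. Take $M=1$, $k=0$, known $\theta$ with $\beta>0$, and a jammer that picks one of two frequencies uniformly. The second estimate is $\hat{\boldsymbol\ell}_2=(\mathbf U[:,b_1]+\mathbf U[:,b_2])/2$, while $\boldsymbol x_2$ has already moved away from $b_1$. Consequently,

$$
\mathbb E\big[\langle\hat{\boldsymbol\ell}_2,\boldsymbol x_2\rangle-\phi(\boldsymbol x_2,\boldsymbol y_2)\big]=-\frac\beta4\tanh\frac{\eta\beta}2<0.
$$

The estimate understates the true cost, so Lemma 1 of [1] does not apply to OME.

## IV. Conclusion

The universal regret bound for OMD-OME follows from the limited influence of each sample and one telescoping sum. The argument allows for reused samples and adaptive visits, and it shows that the variance of independent parameter estimates does not enter the bound. For completeness, Appendix D recovers the static regret bound of [1] by a textbook argument.

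## Appendix

### A. Proof of Theorem 1

We use one lemma, proved in Appendix B.

**Lemma 1.** *Let $X\in[-1,1]$ and $Y\in[\kappa e^{-t},\kappa e^{t}]$ be random variables, where $\kappa>0$ and $t\ge0$ are constants. Then $\mathbb E[XY]\ge(\mathbb E[X]-t)\,\mathbb E[Y]$.*

For each history $H$, draw in advance jammer actions $B_1,B_2,\ldots\sim\pi(H)$ and copies $\gamma_1,\gamma_2,\ldots$ of $\beta(\hat\theta)$, all independently. Using $(B_j,\gamma_j)$ at the $j$-th visit to $H$ leaves the law of the interaction unchanged.

Fix $H$, and let $a^*$ index a smallest entry of $\mathbf C\pi(H)$. Define

$$
\boldsymbol g_s(a)=\mathbf C[a,B_s]-\mathbf C[a^*,B_s],\qquad
\boldsymbol\ell_j=\frac{\gamma_j}{j}\sum_{s=1}^j\boldsymbol g_s,\qquad
\boldsymbol w_j=\exp\Big(-\eta\sum_{i=1}^j\boldsymbol\ell_i\Big),
$$

and put $\delta(a)=\mathbb E[\boldsymbol g_s(a)]\in[0,1]$. By (1), action $a$ has regret $\beta\delta(a)$, and the algorithm's $j$-th gradient estimate differs from $\boldsymbol\ell_j$ by a vector with equal entries. The strategy at visit $j+1$ is therefore proportional to $\boldsymbol w_j$. Note that $\boldsymbol w_j(a^*)=1$.

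**(Removing small gaps)** Let $\mathcal G=\{a:\beta\delta(a)>\eta\}$, which excludes $a^*$, and set

$$
Z_j=1+\eta+\sum_{a\in\mathcal G}\boldsymbol w_j(a),\qquad
\boldsymbol p_j=\frac{\boldsymbol w_j}{Z_j},\qquad
Q_j=\sum_{a\in\mathcal G}(\beta\delta(a)-\eta)\,\boldsymbol p_j(a)\in[0,1].
$$

In the following sum, $a^*$ contributes $-\eta$ and the other actions outside $\mathcal G$ contribute at most zero:

$$
\sum_{a\in\mathcal A_{\rm R}}(\beta\delta(a)-\eta)\,\boldsymbol w_j(a)\le Q_jZ_j-\eta\le Q_j(Z_j-\eta)\le Q_j\|\boldsymbol w_j\|_1.
$$

Dividing by $\|\boldsymbol w_j\|_1$ shows that the regret at visit $j+1$ is at most $\eta+Q_j$. The terms $\eta$ total $\eta N$ over all rounds. Since $Q_j\ge0$ and no history is visited more than $N$ times, (2) follows once we show, for each $H$, that

$$
\sum_{j=0}^{N-1}\mathbb E[Q_j]\le\frac{\log K}{\eta}.\tag{4}
$$

**(Varying one sample)** Fix $j\ge1$ and $a\in\mathcal G$, and write $p=\boldsymbol p_j(a)$ and $\delta=\delta(a)$. The reciprocal $1/p$ is a combination, with fixed positive coefficients, of the ratios

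$$
\frac{\boldsymbol w_j(a')}{\boldsymbol w_j(a)}=\exp\Big(\sum_{s=1}^jt_s\big(\mathbf C[a,B_s]-\mathbf C[a',B_s]\big)\Big),\qquad t_s=\eta\sum_{i=s}^j\frac{\gamma_i}{i},\tag{5}
$$

for $a'\in\mathcal G\cup\{a^*\}$. The sample $B_s$ enters each ratio only through a factor in $[e^{-t_s},e^{t_s}]$. So, conditionally on all the other draws, Lemma 1 applies with $X=\boldsymbol g_s(a)$, $Y=p$ and $t=t_s$. Multiply its conclusion by $\gamma_j/j$, take expectations and sum over $s$. Since $\sum_st_s=\eta\sum_{i\le j}\gamma_i\le\eta j$,

$$
\mathbb E[\boldsymbol\ell_j(a)\,p]\ge(\delta-\eta)\,\mathbb E[\gamma_jp].
$$

Changing $\gamma_j$ within $[0,1]$ moves each exponent in (5) by at most $\eta$. Thus $p$ is at most $e^\eta$ times its average over $\gamma_j$, which gives $\mathbb E[(1-\gamma_j)p]\le e^\eta(1-\beta)\mathbb E[p]$. Since $0<\delta-\eta\le\delta(1-\eta)\le\delta e^{-\eta}$, we obtain

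$$
\mathbb E[\boldsymbol\ell_j(a)\,p]\ge\big(\delta-\eta-\delta(1-\beta)\big)\mathbb E[p]=(\beta\delta-\eta)\,\mathbb E[p].\tag{6}
$$

**(Telescoping)** To include the first visit, set $\boldsymbol w_{-1}(a)=1+\eta$ and $\boldsymbol\ell_0(a)=\eta^{-1}\log(1+\eta)\ge1-\eta$. Then $\boldsymbol w_{j-1}(a)=\boldsymbol w_j(a)e^{\eta\boldsymbol\ell_j(a)}$ and (6) both hold for all $j\ge0$. By Jensen's inequality,

$$
\frac{Z_{j-1}}{Z_j}=\frac{1+\eta}{Z_j}+\sum_{a\in\mathcal G}\boldsymbol p_j(a)e^{\eta\boldsymbol\ell_j(a)}\ge\exp\Big(\eta\sum_{a\in\mathcal G}\boldsymbol\ell_j(a)\boldsymbol p_j(a)\Big).
$$

Take logarithms and expectations, apply (6), and sum over $j$. Since $Z_{-1}=(1+\eta)(1+|\mathcal G|)$ and $Z_{N-1}\ge1+\eta$,

$$
\eta\sum_{j=0}^{N-1}\mathbb E[Q_j]\le\mathbb E\Big[\log\frac{Z_{-1}}{Z_{N-1}}\Big]\le\log K.
$$

This proves (4), and hence (2). At the stated learning rate, each term of (2) is at most $\sqrt{(\sigma^2+1)N|\mathcal H|\log K}$, which gives (3). ∎

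### B. Proof of Lemma 1

Let $m=\mathbb E[X]$ and $m'=\mathbb E[XY]/\mathbb E[Y]$. If $|m|=1$, then $X$ is almost surely constant and $m'=m$. Otherwise,

$$
\frac{1+m'}{1-m'}=\frac{\mathbb E[(1+X)Y]}{\mathbb E[(1-X)Y]}\ge e^{-2t}\,\frac{1+m}{1-m},
$$

that is, $\operatorname{artanh}m'\ge\operatorname{artanh}m-t$. Since $\tanh$ is increasing and 1-Lipschitz, $m'\ge m-t$. ∎

### C. A Single Estimate Kept for All Rounds

**(Counterexample)** Take $M=1$, two frequencies, $c=P_0=P_{\rm J}=1$ and $P_{\rm R}=1/2$, so that $\beta=1/4$. The jammer always jams the first frequency. Fix $0<\varepsilon\le1/2$. Let $\hat P_{\rm R}$ equal $0$ with probability $\varepsilon$ and $1/(2-2\varepsilon)$ otherwise, and let the other two powers be known.

The SINR never exceeds $c$, so the cost is affine in $\hat P_{\rm R}$. Both $\hat\theta$ and $\mathbf U(\hat\theta)$ are therefore unbiased, with variances at most $\varepsilon$. When $\hat P_{\rm R}=0$, every strategy stays uniform and each round has regret $1/8$. Hence $\text{U-Regret}_N\ge\varepsilon N/8$ for every learning rate, and (3) fails for large $N$.

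**(Corrected bound)** Suppose $\hat\beta=\beta(\hat\theta)>0$ almost surely. Given $\hat\theta$, the algorithm is OMD-OME with the known matrix $\mathbf C$ and learning rate $\eta\hat\beta$. Its true regret is $\beta$ times its regret for $\mathbf C$. Applying (2) and using $\beta\hat\beta\le1$ gives

$$
\text{U-Regret}_N\le\eta N+\mathbb E\big[\beta/\hat\beta\big]\,\frac{|\mathcal H|\log K}{\eta}.
$$

### D. The Static Regret Bound

The other algorithm in [1], OMD-AME, keeps a single, initially uniform strategy and updates it with $\hat{\boldsymbol\ell}_n=\mathbf U[:,b_n\mid\hat\theta_n]$. No sample is reused, so the standard analysis [9] applies to an arbitrary adaptive jammer. Here let $\boldsymbol\ell_n=\mathbf U(\theta)\boldsymbol y_n$, the conditional mean of $\hat{\boldsymbol\ell}_n$.

Hoeffding's lemma states that $\mathbb E[e^{\lambda(X-\mathbb EX)}]\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Applying it to $\hat{\boldsymbol\ell}_n(a)$ with $a\sim\boldsymbol x_n$ gives

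$$
\frac1K\sum_ae^{-\eta\sum_n\hat{\boldsymbol\ell}_n(a)}=\prod_n\big\langle\boldsymbol x_n,e^{-\eta\hat{\boldsymbol\ell}_n}\big\rangle\le e^{-\eta\sum_n\langle\hat{\boldsymbol\ell}_n,\boldsymbol x_n\rangle+\eta^2N/8}.
$$

Applying it conditionally in each round, together with Jensen's inequality, gives

$$
\mathbb E\max_a\sum_n\big(\hat{\boldsymbol\ell}_n(a)-\boldsymbol\ell_n(a)\big)\le\inf_{\lambda>0}\frac1\lambda\log\big(Ke^{\lambda^2N/8}\big)=\sqrt{\frac{N\log K}2}.
$$

Since $\mathbb E\langle\hat{\boldsymbol\ell}_n,\boldsymbol x_n\rangle=\mathbb E\langle\boldsymbol\ell_n,\boldsymbol x_n\rangle$, these two inequalities yield

$$
\mathbb E\Big[\sum_n\langle\boldsymbol\ell_n,\boldsymbol x_n\rangle-\min_a\sum_n\boldsymbol\ell_n(a)\Big]\le\frac{\log K}\eta+\frac{\eta N}8+\sqrt{\frac{N\log K}2}.
$$

At $\eta=\sqrt{\log K/((\sigma^2+1)N)}$, the right side is at most $2\sqrt{(\sigma^2+1)N\log K}$, because $1+1/8+1/\sqrt2<2$. This is Theorem 1 of [1]. ∎
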